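# Flatness Is Worth One Layer: The Sample Complexity of Flat Minima in Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat minima are a common explanation for the benefits of data augmentation. Yoo and Yoon (2025) formalize this explanation with a generalization bound for minima surrounded by a ball of zero loss, but their bound grows with the number of parameters. We determine how far it can be improved for ReLU convolutional networks with global average pooling. With $L$ convolutional layers, parameter norm $R$ and flat radius $b\le 1/100$, the worst-case sample complexity is $(R^L/b)^{2+o(1)}$. The upper bound holds for every flat minimum at every width, and it improves the norm-based margin bound by a factor of $R^2$. The lower bound holds for every learning rule, even when the minimum is flat on augmentations of any prescribed Euclidean radius. Thus flatness removes exactly one layer from the product of norms.

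## 1. Introduction

*Flatness*, the insensitivity of the training loss to changes in the weights, is often used to explain why large models generalize. Yoo and Yoon (2025) argue that an augmentation covering a ball around each input produces a ball of zero loss in parameter space. They then bound the error under distribution shift by covering the parameter space, following Cha et al. (2021). With $p$ parameters, norm $R$ and flat radius $b$, this bound needs at least of order $p\log(R/b)$ samples.

One could hope for much more. For linear classifiers the flat radius is a margin, and about $(R/b)^2$ samples suffice in any dimension. In a fully connected layer, a weight perturbation can move the hidden units in any direction, and such stability gives bounds with no product of layer norms (Wei and Ma 2020). The experiments of Yoo and Yoon, however, use convolutional networks, in which one perturbation is shared by all positions. To our knowledge, the sample complexity of flat minima in this setting has not been determined.

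Our analysis has two parts. **i)** We remove the parameter count: every $b$-flat minimum has error $\tilde O(R^{2L}/(b^2N))$ after $N$ samples (Theorem 1). **ii)** We construct flat minima that memorize $(R^L/b)^{2-\varepsilon}$ arbitrary labels, together with augmentations of the inputs (Theorem 2). It follows that no learning rule achieves a better exponent (Theorem 3).

| Argument | Number of samples, at fixed depth and up to logarithms |
|---|---|
| Covering the parameter space | at least $p$ for the bound to apply |
| Margin and product of norms | $R^{2L+2}/b^2$ suffice |
| Linear classifiers | $R^2/b^2$ are necessary |
| **Theorem 1** | $R^{2L}/b^2$ **suffice** |
| **Theorem 3** | $(R^{2L}/b^2)^{1-o(1)}$ **are necessary** |

## 2. Preliminaries

### Basic Notations

Norms of vectors, images and parameters are Euclidean, and $\sigma(z)=\max(z,0)$. An image $x$ assigns a vector $x(t)\in\mathbb R^n$ to each position $t\in P_0$. Clean images satisfy $\|x(t)\|\le1$ for every $t$. Labels are $y=\pm1$.

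Layer $l=1,\dots,L$ has a finite set $P_l$ of positions. Each $t\in P_l$ has a fixed window of $k$ slots, and each slot holds a position of $P_{l-1}$ or zero padding. This allows any stride, dilation and spatial dimension. Let $\bar h_{l-1}(t)$ be the concatenation of the $k$ vectors of $h_{l-1}$ in this window and the constant $1$. The network is

$$h_0=x,\qquad z_l(t)=W_l\bar h_{l-1}(t),\qquad h_l=\sigma(z_l),\qquad f(x;\theta)=a_0+\operatorname*{avg}_{t\in P_L}\langle a,h_L(t)\rangle .$$

The last column of $W_l$ is the bias $\beta_l$. We write $\theta=(W_1,\dots,W_L,a,a_0)\in\mathbb R^p$ and $T=|P_L|$. The numbers of channels are arbitrary.

The risk is $\mathcal E_{\mathcal D}(\theta)=\Pr_{\mathcal D}[yf(x;\theta)\le0]$. The discrepancy between two distributions of labeled images is $\mathbf{Div}(\mathcal D,\mathcal T)=2\sup_A|\mathcal D(A)-\mathcal T(A)|$.

**Data augmentation.** An augmentation satisfies the *proximal-support (PSA) condition* of Yoo and Yoon with radius $\gamma_{\mathcal A}$ if it has positive density at $x+\delta$ whenever $\|\delta\|\le\gamma_{\mathcal A}$.

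### Model Flatness

**Definition 1 ($b$-flat minima).** A parameter $\theta$ is *$b$-flat at* $(x,y)$ if $yf(x;\theta+\Delta)>0$ for all $\|\Delta\|\le b$. It is a *$b$-flat minimum* of a dataset if it is $b$-flat at every example.

This is the notion that Yoo and Yoon adopt from Shi et al. (2021), applied at zero classification loss. We do not require $b$ to be maximal.

**Definition 2 (Flat shattering).** Clean images $x_1,\dots,x_K$ are *$(R,b,\gamma)$-shattered* by an architecture if, for every labeling $y_1,\dots,y_K$, some $\theta$ with $\|\theta\|\le R$ is $b$-flat at $(x_i+\delta,y_i)$ for all $i$ and all $\|\delta\|\le\gamma$.

## 3. How Much Can Flat Minima Guarantee?

Yoo and Yoon derive a flat radius from $\gamma_{\mathcal A}$ by a first-order expansion. We take the flat radius as given, so our results do not depend on that expansion.

### Removing the Parameter Count

**Theorem 1 (Generalization bound).** *Let $0<b\le1\le R$, $V=(3kR)^L$ and $\ell=\log(8NTRV/b)$. With probability at least $1-\eta$ over $N$ independent examples from $\mathcal D$, every $b$-flat minimum with $\|\theta\|\le R$ satisfies, for every target distribution $\mathcal T$,*

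$$\mathcal E_{\mathcal T}(\theta)\le\frac12\mathbf{Div}(\mathcal D,\mathcal T)+\frac CN\left(\frac{(3kR)^{2L}}{b^2}\,\ell^7+\log\frac1\eta\right).$$

*Here $C$ is an absolute constant.*

*Proof.* See Appendix B.1.

**Remark 1.1 (Flatness saves one layer).** Perturbing $a_0$ shows that a $b$-flat minimum has output margin greater than $b$. Margin bounds then involve the norms of all $L+1$ layers and give $(R^{L+1}/b)^2$. Theorem 1 removes one factor of $R$ from this product. The proof uses only perturbations of $\beta_L$ and $a_0$.

### Flat Minima That Memorize

The usual example for margin lower bounds stores each of $K$ labels in one first-layer weight of size about $R/\sqrt K$, and later layers amplify it. A perturbation of that size erases a label, so the example is $b$-flat only for $K=O(R^2/b^2)$.

Weight sharing overcomes this in two ways. First, the kernel can store an error-correcting encoding of the labels. Each row of the image decodes the same label from different coordinates, and pooling averages the answers. Second, a shared bias perturbation is constant across positions. If the signal alternates in sign, a high-pass kernel amplifies it at every layer while cancelling that perturbation.

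**Theorem 2 (Memorization by flat minima).** *Let $\gamma_{\mathcal A}\ge0$ be arbitrary.*

***(A) Fixed depth.*** *For every $L\ge1$ and $\varepsilon\in(0,1)$ there is $C=C(L,\varepsilon)$ with the following property. For all $R\ge C$ and $0<b\le1/100$, an architecture with $L$ convolutional layers, $1\times2$ kernels, stride one and circular padding $(R,b,\gamma_{\mathcal A})$-shatters*

$$K\ge(R^L/b)^{2-\varepsilon}$$

*images. Moreover, $T\le C(1+\gamma_{\mathcal A}^2)(R^L/b)^2$, and $p\le CK$ if $L\ge2$.*

***(B) Growing depth.*** *For every $L$, such an architecture $(R,1/100,\gamma_{\mathcal A})$-shatters $2^L$ images with $R=O(L^{7/2})$.*

***(C) No biases.*** *Suppose that $\beta_1$ and $a_0$ are removed from the model. For every $K$, an architecture with one $1\times1$ convolutional layer and four hidden channels $(4,1/3,\gamma_{\mathcal A})$-shatters $K$ images.*

*Proof.* See Appendix B.2.

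**Remark 2.1 (A flat minimum can use a constant fraction of its parameters).** For $L\ge2$, the networks in (A) store $\Omega(p)$ arbitrary bits. When $b=1/100$, they do so with $R/b=O(p^{1/((2-\varepsilon)L)})$. Hence the factor $p$ in the covering bound is necessary even when $R/b$ is an arbitrarily small power of $p$. Part (C) shows that the biases in Theorem 1 are essential: without them, no bound in terms of $R$, $b$, $k$ and $L$ alone exists.

### Linking Memorization to Generalization

**Theorem 3 (Lower bound).** *Take the architecture of Theorem 2(A) with $\gamma_{\mathcal A}>0$. Let $\mathcal A$ add uniform noise from the ball of radius $\gamma_{\mathcal A}$, so that PSA holds. For every learning rule and every $N$, there is a distribution $\mathcal D$ such that:*

1. *some $\theta$ with $\|\theta\|\le R$ is $b$-flat on the entire support of the augmented distribution;*
2. *given $N$ examples and unlimited use of $\mathcal A$, the rule has expected error on $\mathcal D$ at least*

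$$\frac1{16}\min\left\{1,\frac{(R^L/b)^{2-\varepsilon}}N\right\}.$$

*Proof.* See Appendix B.3.

**Remark 3.1 (The exponents match).** Returning a flat minimum of the augmented loss is one learning rule. Theorem 3 therefore limits every bound for such minima, even when $\mathcal T=\mathcal D$. Fix $L$ and $\gamma_{\mathcal A}$, take $k=2$, and allow images of size polynomial in $R^L/b$. As $R\to\infty$, Theorems 1 and 3 show that the sample complexity for any fixed error below $1/16$ is $(R^L/b)^{2+o(1)}$.

## 4. Discussion and Future Work

The results answer two questions about the bound of Yoo and Yoon.

- **What can replace the parameter count?** The quantity $R^{2L}/b^2$ can, and the rate improves from $N^{-1/2}$ to $N^{-1}$, up to logarithms.
- **Can flatness and PSA remove the exponential dependence on depth?** They cannot. The exponent $2L$ is optimal at every fixed depth.

There are several limitations. A subpolynomial gap remains, and the constants are too large for numerical use. The model has no skip connections or normalization. Like the lower bound for linear classifiers, our construction needs many input channels.

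Finally, $\gamma_{\mathcal A}$ is a Euclidean radius for the whole image, as in the PSA condition. Our images are large, so the corresponding perturbation per position is small. We leave open whether flatness on augmentations of constant size *at every position* gives a better exponent.

## 5. Related Works

### Flat Minima and Generalization

The bounds of Cha et al. (2021), Foret et al. (2021) and Yoo and Yoon (2025) depend on $p$. Wei and Ma (2020) avoid norm products through the all-layer margin. That margin perturbs hidden units separately, and their bounds involve the width or entrywise $\ell_1$ norms. Ma and Ying (2021), Petzka et al. (2021) and Walter et al. (2025) transfer stability from weights to inputs or features.

Flat minima that generalize poorly are known for Hessian-based flatness (Wen, Li and Ma 2023) and in stochastic convex optimization (Schliserman, Vansover-Hager and Koren 2025). Our lower bound concerns a full ball of zero loss in a neural network, and it applies to every learner.

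### Norm-Based Bounds

Neyshabur, Tomioka and Srebro (2015) and Golowich, Rakhlin and Shamir (2018) prove width-free bounds with products of Frobenius norms. Lemma 1 below uses the peeling argument of the former. Ledent et al. (2021) and Vardi, Shamir and Srebro (2022) treat convolution and pooling. The lower bounds in this literature do not impose flatness.

### Other Related Works

Sampling hidden units follows Schapire et al. (1998), with a variance refinement due to Koltchinskii and Panchenko (2005). Daniely and Granot (2019) bound sample complexity through random short descriptions. We also borrow the ideas of multilevel estimation (Giles 2008) and precision sampling (Andoni, Krauthgamer and Onak 2011). The local decoders for Reed–Muller and Hadamard codes are classical; see Yekhanin (2012).

## 6. Conclusion

For convolutional networks, a ball of zero loss gives a width-free generalization guarantee that saves one layer over the margin bound. No larger saving in the exponent is possible, even when the ball is flat on augmentations satisfying PSA.

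## References

- Alon, Ben-David, Cesa-Bianchi and Haussler. 1997. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*.
- Andoni, Krauthgamer and Onak. 2011. Streaming algorithms via precision sampling. *FOCS*.
- Anthony and Bartlett. 1999. *Neural Network Learning: Theoretical Foundations*.
- Cha et al. 2021. SWAD: Domain generalization by seeking flat minima. *NeurIPS*.
- Daniely and Granot. 2019. Generalization bounds for neural networks via approximate description length. *NeurIPS*.
- Feige. 2006. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*
- Foret, Kleiner, Mobahi and Neyshabur. 2021. Sharpness-aware minimization for efficiently improving generalization. *ICLR*.
- Giles. 2008. Multilevel Monte Carlo path simulation. *Operations Research*.
- Golowich, Rakhlin and Shamir. 2018. Size-independent sample complexity of neural networks. *COLT*.
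- Koltchinskii and Panchenko. 2005. Complexities of convex combinations and bounding the generalization error in classification. *Ann. Statist.*
- Ledent, Mustafa, Lei and Kloft. 2021. Norm-based generalisation bounds for deep multi-class convolutional neural networks. *AAAI*.
- Ledoux and Talagrand. 1991. *Probability in Banach Spaces*.
- Ma and Ying. 2021. On linear stability of SGD and input-smoothness of neural networks. arXiv:2105.13462.
- Neyshabur, Tomioka and Srebro. 2015. Norm-based capacity control in neural networks. *COLT*.
- Petzka et al. 2021. Relative flatness and generalization. *NeurIPS*.
- Schapire, Freund, Bartlett and Lee. 1998. Boosting the margin. *Ann. Statist.*
- Schliserman, Vansover-Hager and Koren. 2025. Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548.
- Shi et al. 2021. Overcoming catastrophic forgetting in incremental few-shot learning by finding flat minima. *NeurIPS*.
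- Vardi, Shamir and Srebro. 2022. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.
- Walter, Adilova, Vreeken and Kamp. 2025. When flatness does (not) guarantee adversarial robustness. arXiv:2510.14231.
- Wei and Ma. 2020. Improved sample complexities for deep networks and robust classification via an all-layer margin. arXiv:1910.04284.
- Wen, Li and Ma. 2023. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*.
- Yekhanin. 2012. Locally decodable codes. *Found. Trends Theor. Comput. Sci.*
- Yoo and Yoon. 2025. A flat minima perspective on understanding augmentations and model robustness. arXiv:2505.24592.

## A. Supplementary Materials

Besides elementary concentration inequalities, the proofs use four published facts. The $\xi_i$ are independent uniform signs.

**F1** (Ledoux and Talagrand 1991, Theorem 4.12). For bounded $Z\subset\mathbb R^m$,
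$$\mathbb E\sup_{z\in Z}\Big|\sum_i\xi_i\sigma(z_i)\Big|\le2\,\mathbb E\sup_{z\in Z}\Big|\sum_i\xi_iz_i\Big|.$$

**F2** (Alon et al. 1997; Anthony and Bartlett 1999, Theorem 12.8). Let $\epsilon\le1/2$ and $D\ge1$. Suppose a class with values in $[-1,1]$ has fat-shattering dimension at most $D$ at scale $\epsilon/4$. Then on any $m$ points it has a sup-norm $\epsilon$-cover of log-cardinality $O(D\log^2(2m/\epsilon))$.

**F3** (Feige 2006). If $X$ is a finite sum of independent nonnegative variables, each with mean at most $1$, then $\Pr[X<\mathbb EX+1]\ge1/13$.

**F4** (Sauer's lemma for halfspaces). A list of $m$ strict homogeneous linear inequalities in $D$ unknowns has at most $(m+1)^D$ truth patterns.

## B. Proofs of Theorems

### B.1. Proof of Theorem 1

**Lemma 1.** *Let $\mathcal Z$ consist of the maps $(x,t)\mapsto(R/V)\langle w,\bar h_{L-1}(x,t)\rangle$ with $\|w\|\le1$ and $\|\theta\|\le R$. These maps take values in $[-1,1]$. For $\epsilon\le1/2$, on any $m$ pairs $(x,t)$, they have a sup-norm $\epsilon$-cover of log-cardinality $O(\epsilon^{-2}\log^2(2m/\epsilon))$.*

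*Proof.* Let $\rho_l$ be the supremum of $\mathbb E\sup_\theta\|\sum_i\xi_i\bar h_l(x_i,t_i)\|$ over lists of at most $m$ pairs. Then $\rho_0\le\sqrt{(k+1)m}\le 2k\sqrt m$. If $\|W\|_F\le R$, homogeneity applied to each row gives

$$\Big\|\sum_i\xi_i\sigma(W\bar h_i)\Big\|\le R\sup_{\|w\|\le1}\Big|\sum_i\xi_i\sigma(\langle w,\bar h_i\rangle)\Big|.$$

Apply this and F1 to each of the $k$ slots, omitting padded entries. We get $\rho_l\le2kR\rho_{l-1}+\sqrt m$, and hence $\rho_{L-1}\le2k(3kR)^{L-1}\sqrt m\le(V/R)\sqrt m$.

The case $m=1$ gives the range. If $m$ points are shattered at scale $\epsilon$, then $\epsilon m\le\sqrt m$. Now apply F2. ∎

The main step is to separate flat examples from errors using a small family of sets.

**Lemma 2.** *For any $2N$ labeled clean images there is a family $\mathcal F$ of subsets of $[2N]$, with $\log|\mathcal F|=O(\ell^7V^2/b^2)$, that has the following property. For every $\|\theta\|\le R$, some member of $\mathcal F$ contains all examples with $yf(x;\theta)\le0$ and no example at which $\theta$ is $b$-flat.*

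*Proof.* Put $r_0=\lceil100\ell\rceil$ and $\Lambda=10^{20}\ell^3$. Since $\ell\ge3$ and $RV/b\le e^\ell$,

$$2RV2^{-r_0}\le b/100,\qquad \Lambda V^24^{-r_0}/b^2\le1. \tag{1}$$

For $0\le r\le r_0$, fix a $2^{-r-1}$-cover $\mathcal C_r$ of $\mathcal Z$ on the $2NT$ pairs. By Lemma 1, $\log|\mathcal C_r|=O(4^r\ell^2)$.

**Step 1: Approximating each channel.** Fix $\theta$. Let $Z_j$ be channel $j$ of $z_L$, let $w_j$ be row $j$ of $W_L$, and set

$$\lambda_j=(V/R)\sqrt{\|w_j\|^2+a_j^2}.$$

Discard channels with $a_j=0$. Then $Z_j/\lambda_j\in\mathcal Z$, $\lambda_j\ge|a_j|$ and $\sum_j\lambda_j^2\le V^2$.

Put $\epsilon_{jr}=\lambda_j2^{-r}$. Take an element of $\mathcal C_r$ approximating $Z_j/\lambda_j$, subtract $\frac32 2^{-r}$, and multiply by $\lambda_j$. The resulting function $Z_j^r$ satisfies

$$Z_j-2\epsilon_{jr}\le Z_j^r\le Z_j-\epsilon_{jr}.$$

Consequently $Z_j^0\le0$, and $0\le Z_j^r-Z_j^{r-1}\le3\epsilon_{jr}$ for $r\ge1$.

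For an example $(x,y)$, let $J_\pm=\{j:\pm ya_j>0\}$. With averages taken over positions, define for $1\le r\le r_0$

$$
\begin{aligned}
g_{jr}&=|a_j|\operatorname{avg}\big[\sigma(Z_j^r)-\sigma(Z_j^{r-1})\big],\\
q_j(s)&=|a_j|\operatorname{avg}\mathbf 1[Z_j+s>0],\\
\hat q_{jr}&=|a_j|\operatorname{avg}\mathbf 1[Z_j^r+2\epsilon_{jr}>0].
\end{aligned}
$$

Then $0\le g_{jr}\le3\epsilon_{jr}q_j(0)$ and $q_j(0)\le\hat q_{jr}\le q_j(\epsilon_{jr})$. Write $q_-=(q_j(0))_{j\in J_-}$.

The sum $\sum_rg_{jr}$ telescopes and is at most $|a_j|\operatorname{avg}\sigma(Z_j)$. By (1), the total deficit over all channels is at most $2\sum_j|a_j|\epsilon_{jr_0}\le b/100$.

**Step 2: A random test.** Draw independent Poisson variables $X_{jr}$ with means $\pi_{jr}=\Lambda\epsilon_{jr}^2/b^2$, for $1\le r\le r_0$. The same draw is used for all examples. Call $(j,r)$ *sampled* if $X_{jr}\ge1$. Define

$$\hat F=ya_0+\sum_{j,r}\operatorname{sign}(ya_j)\,g_{jr}\frac{X_{jr}}{\pi_{jr}},$$

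$$Y=\max\Big\{\frac{b\,\hat q_{jr}}{\sqrt{\pi_{jr}}}:\ j\in J_-,\ \pi_{jr}\le100,\ (j,r)\text{ sampled}\Big\},$$

where an empty maximum is $0$. The example *passes* if

$$\hat F>Y/20000+b/10 .$$

The term $Y$ guards against negative contributions that the sample misses.

We will use one deviation bound. If $|c_{jr}|\le3\epsilon_{jr}v_j$ for a vector $v$, then $\sum c_{jr}X_{jr}/\pi_{jr}$ has variance at most $9r_0b^2\|v\|^2/\Lambda$. By Chebyshev's inequality, with probability at least $0.99$,

$$\Big|\sum_{j,r}c_{jr}\Big(\frac{X_{jr}}{\pi_{jr}}-1\Big)\Big|\le10^{-7}\,\frac{b\|v\|}{\ell}. \tag{2}$$

**Step 3: A flat example fails with probability at most $0.02$.** For nonnegative vectors $s$ of norm at most $b/2$, define

$$\Phi(s)=ya_0+\sum_{J_+}|a_j|\operatorname{avg}\sigma(Z_j-s_j)-\sum_{J_-}|a_j|\operatorname{avg}\sigma(Z_j),$$

$$\Omega=\max_s\sum_{J_-}|a_j|\operatorname{avg}\big[\sigma(Z_j+s_j)-\sigma(Z_j)\big].$$

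Convexity gives $b\|q_-\|\le2\Omega$. Lower the biases of $J_+$ by $s$, raise those of $J_-$ by a maximizer for $\Omega$, and change $a_0$ by $-yb/2$. This perturbation has norm less than $b$. Flatness therefore gives

$$\Phi(s)>\Omega+b/2\quad\text{for every admissible }s. \tag{3}$$

Let $s^*$ minimize $\log\Phi(s)+2\ell\|s\|/b$, and put $\Phi^*=\Phi(s^*)$. Since $\Phi(0)\le2RV$, inequality (3) forces $\|s^*\|<b/2$. Let $q_+=(q_j(-s_j^*))_{j\in J_+}$. If $q_+\ne0$, the one-sided derivative of $\Phi$ at $s^*$ in the direction $q_+/\|q_+\|$ is $-\|q_+\|$. Minimality thus gives

$$b\|q_+\|\le2\ell\,\Phi^*. \tag{4}$$

For $j\in J_+$, define $g'_{jr}$ like $g_{jr}$, with each $Z_j^r$ replaced by $\min(Z_j^r,Z_j-s_j^*)$. Then

$$0\le g'_{jr}\le\min\{g_{jr},\,3\epsilon_{jr}q_j(-s_j^*)\}.$$

Substituting these terms into $\hat F$ gives a variable $\hat F'\le\hat F$. By telescoping, $\mathbb E\hat F'\ge\Phi^*-b/100$. The vector $v=(q_+,q_-)$ satisfies $b\|v\|\le4\ell\Phi^*$ by (3) and (4). Hence (2) gives $\hat F\ge0.9\,\Phi^*$ with probability at least $0.99$.

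We next bound $Y$. Call $(j,r)$ *bad* if $j\in J_-$, $\pi_{jr}\le100$ and $b\hat q_{jr}>8000\,\Omega\sqrt{\pi_{jr}}$. For each channel having a bad pair, choose the one with the largest $\pi_{jr}$. Denote its values by $\pi_j,\epsilon_j,\hat q_j$.

Suppose $\sum_j\pi_j\ge1/200$. Then some subset $I$ of these channels has $\sum_I\pi_j\in[1/200,100]$. Set $s_j=b\sqrt{\pi_j}/20$ on $I$ and $s_j=0$ elsewhere. Then $\|s\|\le b/2$, and $\epsilon_j\le s_j/2$ on $I$. At each position with $Z_j+\epsilon_j>0$, the shift increases $\sigma(Z_j)$ by at least $s_j/2$. Therefore

$$\Omega\ge\sum_I\frac{s_j}2\,\hat q_j>200\,\Omega\sum_I\pi_j\ge\Omega,$$

a contradiction.

The means $\pi_{jr}$ decrease by a factor of $4$ with $r$. So the probability of sampling any bad pair is at most $\frac43\cdot\frac1{200}<0.01$. With probability at least $0.98$, we conclude that

$$Y/20000+b/10\le0.4\,\Omega+b/10<0.9\,\Phi^*\le\hat F .$$

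**Step 4: An error fails with probability at least $0.05$.** Suppose $yf(x;\theta)\le0$, so that $\mathbb E\hat F\le b/100$.

The contribution of $J_+$ to $\hat F$ is a nonnegative combination of independent Poisson variables. It can therefore be written as a sum of arbitrarily many independent, identically distributed, nonnegative pieces. Applying F3 after rescaling, it is below its mean plus $b/100$ with probability at least $1/13$. Apply (2) to the contribution of $J_-$. With probability at least $1/13-0.01$,

$$\hat F\le b/50+10^{-7}b\|q_-\|. \tag{5}$$

If $\|q_-\|\le1$, this already implies failure.

Otherwise, put $u_j=100\,q_j(0)^2/\|q_-\|^2$ for $j\in J_-$. These numbers sum to $100$, and $u_j\le100\lambda_j^2\le\pi_{j1}$. By (1), the channels with $u_j<\pi_{jr_0}$ contribute at most $1$ to the sum. Each remaining channel has a level $r$ with $u_j/4\le\pi_{jr}\le u_j$.

One of these pairs is sampled with probability at least $1-e^{-99/4}>0.99$. In that event $Y\ge b\|q_-\|/10$, and (5) implies failure. The failure probability is thus at least $1/13-0.02>0.05$.

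**Step 5: Counting outcomes.** Run $\nu=\lceil10^4\ell\rceil$ independent tests. Let $A$ be the set of examples failing more than $0.035\nu$ of them. By Hoeffding's inequality, $A$ contains every error and no flat example, except with probability at most $2Ne^{-4.5\ell}<1/2$.

Give each sampled pair in each test weight $4^r$. The expected total weight is at most $\nu r_0\Lambda V^2/b^2$. By Markov's inequality, some outcome has both the required separation and total weight at most

$$B=2\nu r_0\Lambda V^2/b^2=O(\ell^5V^2/b^2).$$

For each sampled pair, record its test, its level $r$, the sign of $a_j$, whether $\pi_{jr}\le100$, and its elements of $\mathcal C_r$ and $\mathcal C_{r-1}$. The channel index is not recorded. An entry takes $O(4^r\ell^2)$ bits, so there are $\exp(O(B\ell^2))$ possible records.

Fix a record. All test results are determined by at most $2N(B+\nu)$ strict homogeneous linear inequalities. Their unknowns are $a_0$, $b$, and two numbers per entry:

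$$|a_j|\lambda_jX_{jr}/\pi_{jr}\qquad\text{and}\qquad b|a_j|/\sqrt{\pi_{jr}}.$$

Their coefficients depend only on the record and the examples. By F4, each record yields $\exp(O(B\ell))$ sets $A$. Let $\mathcal F$ consist of all these sets. ∎

*Proof of Theorem 1.* Let $\alpha\ge8/N$. Suppose some $b$-flat minimum with $\|\theta\|\le R$ has $\mathcal E_{\mathcal D}(\theta)>\alpha$. With probability at least $1/2$, it makes at least $\alpha N/2$ errors on an independent second sample of size $N$.

Condition on the $2N$ examples and fix $\mathcal F$ from Lemma 2. Independently for each $i$, swap the $i$th examples of the two samples with probability $1/2$. The event above requires a member of $\mathcal F$ of size at least $\alpha N/2$ to lie entirely in the second sample. For each member, this has probability at most $2^{-\alpha N/2}$.

The original event therefore has probability at most $2|\mathcal F|2^{-\alpha N/2}$. Solve for $\alpha$ and use $\mathcal E_{\mathcal T}\le\mathcal E_{\mathcal D}+\frac12\mathbf{Div}(\mathcal D,\mathcal T)$. ∎

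### B.2. Proof of Theorem 2

**Lemma 3.** *Let $0<b\le1/100$, let $Q\ge2$ be a power of two, and let $d\ge1$ be an integer. Define $G$ by $G^L=100\,b\,Q^{d/2+2}$, and suppose*

$$G\ge4\sqrt L\,\max\{1,\,100Q^2b\}. \tag{6}$$

*Then $\lceil(Q-1)/d\rceil^d$ images are $(2\sqrt L\,G,\,b,\,\gamma_{\mathcal A})$-shattered by an architecture as in Theorem 2(A). It has $T\le2Q^d+(\gamma_{\mathcal A}G^L/b)^2$, and $p=2Q^d+O(Q+L)$ if $L\ge2$.*

*Proof.* **Step 1: The code.** Choose $H\subset\mathbb F_Q$ of size $\lceil(Q-1)/d\rceil$, and index the labels by $i\in H^d$. Interpolate the bits $(1+y_i)/2$ by a polynomial over $\mathbb F_Q$ with degree less than $|H|$ in each variable. Its total degree is at most $Q-2$.

Compose this polynomial with an $\mathbb F_2$-linear map $\mathbb F_Q\to\mathbb F_2$ that sends $1$ to $1$. This gives $c:\mathbb F_Q^d\to\{0,1\}$ with $c(i)=(1+y_i)/2$ on $H^d$. Since $\sum_{\alpha\in\mathbb F_Q}\alpha^j=0$ for $0\le j\le Q-2$, the integer

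$$m_{it}=\sum_{\alpha\ne0}c(i+\alpha t)\in\{0,\dots,Q-1\}$$

is congruent to $c(i)$ modulo $2$ for every $t\in\mathbb F_Q^d$.

**Step 2: The images and the network.** Use $n=Q^d$ input channels, with basis vectors $\mathbf e_z$ for $z\in\mathbb F_Q^d$. Image $x_i$ has two columns and one row for each $t\in\mathbb F_Q^d$. Row $t$ is $(v_{it},-v_{it})$, where

$$v_{it}=\frac1Q\sum_{\alpha\ne0}\mathbf e_{i+\alpha t}.$$

We have $\|v_{it}\|\le1$, and the images do not depend on the labels.

A layer with kernel $(W^0,W^1)$ and bias $\beta$ sends a row $(h,h')$ to

$$(W^0h+W^1h'+\beta,\ \ W^0h'+W^1h+\beta).$$

Thus the *mean* of the row is multiplied by $W^0+W^1$ and shifted by $\beta$. Its *half-difference* is multiplied by $W^0-W^1$.

Layers $l<L$ have one channel, with basis vector $u_l$ and bias $\beta_l=u_l$. Layer $L$ has $Q$ channels, and $u_L=Q^{-1/2}(1,\dots,1)$. (The proof also allows additional channels with zero parameters.) Put $\tau=100Qb$ and $w=Gc/\sqrt n$, so that $\|w\|\le G$. Set

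$$W_1^0=-W_1^1=\tfrac12u_1w^\top,\qquad W_l^0=-W_l^1=\tfrac G2u_lu_{l-1}^\top\quad(l\ge2),$$

$$\beta_L=-\frac{\tau}{\sqrt Q}(0,1,\dots,Q-1),\qquad a=\frac G{2\sqrt Q}(1,-2,2,-2,\dots),\qquad a_0=-\frac{25}2Gb .$$

By (6), $\|\theta\|^2\le LG^2/2+2G^2\le4LG^2$.

Consider a row $(v,-v)$ with $v=v_{it}$, and write $s_l=G^{l-1}\langle w,v\rangle$. Then

$$s:=s_L=\tau m_{it},\qquad 0\le s\le100Q^2b\le\frac G{4\sqrt L}. \tag{7}$$

For $l<L$ we have $s_l\le1/4$, so the ReLUs in those layers act as the identity. It follows that $z_l=\beta_l\pm s_lu_l$ in every layer.

For integers $0\le m<Q$,

$$\sigma(m)+2\sum_{j=1}^{Q-1}(-1)^j\sigma(m-j)=m\bmod2 .$$

Hence $\langle a,h_L\rangle$ equals $50Gb\,c(i)$ in the first column and $0$ in the second. We obtain

$$y_if(x_i;\theta)=12.5\,Gb. \tag{8}$$

**Step 3: Perturbing the weights on one row.** Let $\|\Delta\|\le b$, and let $b_l$ be the norm of its part in layer $l$. That part changes each of $W_l^0\pm W_l^1$ by Frobenius norm at most $\sqrt2\,b_l$. Since $\sum_lb_l\le b\sqrt L$,

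$$\kappa:=\prod_{l=1}^L\big(1+\sqrt2\,b_l/G\big)\le1+1.5\,b\sqrt L/G\le1.01 .$$

Let $D$ be the change in $W_1^0-W_1^1$, and put $\omega=G^{L-1}\|Dv\|$. We claim that, in each column, $z_L$ changes by norm at most

$$5b+(\kappa-1)s+4\omega. \tag{9}$$

Write the perturbed pre-activations as $M_l\pm S_l$, and put $\mu=(s+\omega)/G$. After the ReLU, the mean has norm at most $\|M_l\|+\|S_l\|$. Each coordinate of the half-difference is at most the corresponding coordinate of $S_l$ in absolute value. Therefore

$$\|S_l\|\le\kappa\mu\quad(l<L),\qquad\|S_L\|\le\kappa(s+\omega).$$

We show by induction that the mean entering each layer has norm at most $2+2\mu$. This holds for the input, whose mean is zero. If it holds at layer $l$, then, because the unperturbed $W_l^0+W_l^1$ vanishes,

$$\|M_l-\beta_l\|\le b+\sqrt2\,b(2+2\mu)\le b(4+3\mu). \tag{10}$$

For $l<L$, the outgoing mean has norm at most $1+b(4+3\mu)+\kappa\mu\le2+2\mu$. This completes the induction. By (7) and (10), $\|M_L-\beta_L\|\le5b+0.01\,\omega$.

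It remains to bound $E_L$, where $E_l=\|S_l-s_lu_l\|$.

- If $\mu>1/2$, then $s<\omega$ by (7). Thus $E_L\le\kappa(s+\omega)+s\le3.02\,\omega$.
- If $\mu\le1/2$, then (10) gives $\langle u_l,M_l\rangle>\|S_l\|$ for $l<L$. The ReLU is therefore the identity on channel $u_l$, and the outgoing half-difference is within $E_l$ of $s_lu_l$. It follows that
$$E_{l+1}+s_{l+1}\le(G+\sqrt2\,b_{l+1})(E_l+s_l).$$
Since $E_1=\|Dv\|$, we get $E_L\le(\kappa-1)s+\kappa\omega$.

Both cases give (9).

**Step 4: Pooling.** For each $\alpha\ne0$, the map $t\mapsto i+\alpha t$ is a bijection. Hence

$$\operatorname*{avg}_t\|Dv_{it}\|\le\operatorname*{avg}_z\|D\mathbf e_z\|\le\frac{\|D\|_F}{\sqrt n}\le\frac{\sqrt2\,b}{\sqrt n}.$$

By the definition of $G$ and (6), the average of $\omega$ is at most $\sqrt2\,b\cdot100Q^2b/G\le\sqrt2\,b/4$. Also $(\kappa-1)s\le3b/8$ by (7). So the average of (9) is at most $6.8\,b$.

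The unperturbed network has $\|a\|\le G$ and $\|h_L\|\le s\le G/4$ at every position. The output therefore changes by at most

$$(G+b)\,6.8\,b+bG/4+b\le7.5\,Gb .$$

By (8), $y_if(x_i;\theta+\Delta)\ge5Gb$.

**Step 5: Augmentation.** Repeat all rows equally often until $T\ge(\gamma_{\mathcal A}G^L/b)^2$. This changes neither the parameters nor the outputs.

The sum and difference of the two columns give an orthogonal decomposition. Hence the perturbed layer $l$ is $(G+\sqrt2\,b_l)$-Lipschitz on whole images. Pooling is $T^{-1/2}$-Lipschitz. An input perturbation with $\|\delta\|\le\gamma_{\mathcal A}$ thus changes the output by at most

$$(G+b)\,\kappa G^L\gamma_{\mathcal A}/\sqrt T\le2Gb,$$

which preserves its sign. ∎

*Proof of Theorem 2(A).* Fix $d\ge8L$ with $8/(d+4)\le\varepsilon/2$, and put $X=R^L/b$. Implicit constants may depend on $L$ and $\varepsilon$. Choose the largest power of two $Q$ for which $G\le R/(2\sqrt L)$. Then $G=\Theta(R)$ and $Q=\Theta(X^{2/(d+4)})$.

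Since $X\le(R/b)^L$, we have $Q^2=O(\sqrt{R/b})$. So (6) holds for sufficiently large $R$, uniformly in $b\le1/100$. For such $R$, Lemma 3 gives

$$K=\Theta(Q^d)=\Theta\big(X^{2-8/(d+4)}\big)\ge X^{2-\varepsilon},$$

together with the stated bounds on $p$ and $T$. ∎

*Proof of Theorem 2(B).* Take $b=1/100$, $d=6L-4$, and a power of two $Q\in(2d,4d]$. Then $G=Q^3$ and $Q\ge4\sqrt L$, so (6) holds. Lemma 3 gives at least $2^d\ge2^L$ images with $R=2\sqrt L\,Q^3=O(L^{7/2})$. ∎

*Proof of Theorem 2(C).* Let $m=2^K$. Image $x_i$ has one position for each $z\in\mathbb F_2^K$. That position holds $(\mathbf e_z,\mathbf e_{z\oplus i})/\sqrt2\in\mathbb R^{2m}$, where $z\oplus i$ is $z$ with coordinate $i$ flipped.

Set $w_z=m^{-1/2}\prod_{i:z_i=1}y_i$. Use the filters $\pm(w,w)$ with output weights $1$, and the filters $\pm(w,-w)$ with output weights $-1$. Then $\|\theta\|^2=12$. Since $w_{z\oplus i}=y_iw_z$, exactly one channel is active at each position, with value $\sqrt{2/m}$. Moreover, $y_if(x_i;\theta)=\sqrt{2/m}$.

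A perturbation of norm at most $b=1/3$ changes the hidden vector by average norm at most $b/\sqrt m$, as in Step 4. The output therefore changes by at most

$$\frac{(2+b)b+\sqrt2\,b}{\sqrt m}\le\frac{1.25}{\sqrt m}<\sqrt{\frac2m}.$$

Repeating the positions as in Step 5 makes the remaining margin survive every $\|\delta\|\le\gamma_{\mathcal A}$. ∎

### B.3. Proof of Theorem 3

Take the $K\ge2$ images of Theorem 2(A), and draw their labels independently and uniformly. Give each of the first $K-1$ images probability $\frac12\min\{1/K,1/N\}$, and give the last image the remaining probability. By Definition 2, statement 1 holds for every labeling.

Each of the first $K-1$ images is absent from the sample with probability at least $1/2$. In that case its label is independent of everything the learner sees, including the augmentations. The learner then errs on it with probability at least $1/2$. Averaged over labelings, the expected error is at least

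$$\frac{K-1}4\cdot\frac12\min\Big\{\frac1K,\frac1N\Big\}\ge\frac1{16}\min\Big\{1,\frac KN\Big\}.$$

Some labeling attains at least this average, and $K\ge(R^L/b)^{2-\varepsilon}$. ∎
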